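# Memory Cost of Different Reference Choices for Locating an Abrupt Drift in Binned Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data stream exhibits concept drift if the distribution that generates it changes. Drift detectors compress the stream into a descriptor, from which they decide whether a change took place and when. We determine how the best answer to the second question depends on the size of the descriptor. We consider one pass over $n$ independent samples on $k$ bins, with a single abrupt drift of total variation at least $\varepsilon\le1/16$ that is not too close to either end. For descriptors of $S\gtrsim\varepsilon^{-4}\log(k/\varepsilon)+\log n$ bits, with clock and randomness free of charge, we find the minimax localization error up to polylogarithmic factors in $k/\varepsilon$. There are three different laws. For fixed $\varepsilon$, the error is $1+k/S^2$ if the reference distribution is available during the pass, $1+k/S^{3/2}$ if it is available only afterwards, and $1+k/S$ if it is seen only through the stream. Constant error on streams of polynomial length therefore takes about $k^{1/2}$, $k^{2/3}$ and $k$ bits, respectively, whereas $O(\log k)$ bits decide whether there is drift.

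## 1 Introduction

Machine learning models are often deployed on streams whose distribution changes over time. When this happens, one wants to know that it happened and also at which point, because this decides which past data and predictions can still be trusted. As streams are usually too long to be stored, both answers have to be read off a summary.

Following Lu et al. [13], a drift detector can be divided into four stages: it acquires reference and current data, builds a descriptor, computes a similarity, and normalizes it. Hinder, Vaquet and Hammer [12] study the two middle stages. They separate the questions "whether" and "when", and they ask for descriptors that are built once and then serve all split points. In their experiments most methods detect most drifts, the methods differ more in precision, and the descriptor matters more than the metric. They regard the first stage as having little influence on the others.

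These findings lead to a question about all descriptors at once: *how much must be remembered in order to say when a drift occurred?* We answer it up to logarithmic factors for a single abrupt drift between arbitrary distributions on $k$ bins, under the size conditions (1) below.

The answer depends on the first stage. For a drift of small fixed magnitude and a stream of polynomial length, constant error takes about $k^{1/2}$, $k^{2/3}$ or $k$ bits, according to whether the reference distribution is known during the pass, after it, or never. These are the *sample* complexities of identity testing [11, 17], two-sample testing [3, 7] and learning, which reappear here as *memory* complexities of a single problem. The exponents are the same for the total variation, Hellinger and Jensen–Shannon metrics.

Lower bounds for testing with little memory do not settle the question. An estimator can keep samples that it cannot interpret yet and evaluate them long after the drift. It can thereby locate the drift much more precisely than it can react to it. Our main tool for bounding this effect is a surrogate stream. Its distribution does not depend on the drift time, yet a small descriptor cannot tell it from the true stream, even when examined by someone who knows both concepts.

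Section 2 sets up the problem. Section 3 reviews earlier estimators and describes ours. Section 4 states the results, which are proved in the appendix.

## 2 Problem Setup

We observe independent samples $X_1,\dots,X_n\in[k]=\{1,\dots,k\}$. The values may be categories, grid cells, or leaves of a fixed tree. There is one abrupt drift:
$$X_t\sim\begin{cases}P,&t\le\tau,\\ Q,&t>\tau.\end{cases}$$
We call $(P,Q,\tau)$ *admissible* if
$$\mathrm{TV}(P,Q)=\tfrac12\|P-Q\|_1\ge\varepsilon\qquad\text{and}\qquad n_0\le\tau\le n-n_0 .$$
The parameters $k,\varepsilon,n_0,n$ are known. Nothing else is assumed about $P$ and $Q$.

### 2.1 The Four Stages with Bounded Memory

**Stage 1: The reference.** We distinguish three ways of providing $P$.

- A *built-in* reference can be consulted at any time at no cost, like a fixed model in read-only storage.
- An *archived* reference can be consulted only after the pass. This is the situation of a sensor that sends its descriptor to a server holding the training distribution.
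- A *streamed* reference is seen only through the samples. Any sliding, growing or implicit reference window is then part of the descriptor.

**Stage 2: The descriptor.** Everything carried from one sample to the next counts as the descriptor. Only its size is restricted.

**Stages 3 and 4: The decision.** Any function of the final descriptor is allowed.

### 2.2 Formal Setup and Research Question

**Definition 1.** An *$S$-bit estimator* starts from a fixed $D_0$, computes descriptors
$$D_t=A_t(D_{t-1},X_t,\omega)\in\{0,1\}^S,$$
and outputs a function of $(D_n,\omega)$. Here $\omega$ is a random string independent of the data. With a built-in reference, the update maps $A_t$ and the output map may depend on $P$. With an archived reference only the output map may, and with a streamed reference neither may.

Thus the clock, the random string and the computation within one step are not charged.

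**Question 1: "Whether".** An estimator *detects drift* if, with probability at least $3/4$, it raises an alarm in every admissible case and stays silent whenever $P=Q$.

**Question 2: "When".** In [12], precision is measured by the share of the data between the true and the estimated drift time. We count these samples.

**Definition 2.** The *minimax error* $\mathrm{err}(S)$ is the least integer $\Delta$ for which some $S$-bit estimator satisfies $\mathbb P[|\hat\tau-\tau|\le\Delta]\ge3/4$ in all admissible cases.

Throughout, $k\ge2$, $0<\varepsilon\le1/16$ and $\Lambda=\lceil10\log(k/\varepsilon)\rceil$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. Our upper and lower bounds meet when, for a sufficiently large $C$,
$$n_0\ge Ck\Lambda/\varepsilon^2,\qquad n\ge3n_0,\qquad S\ge C(\Lambda/\varepsilon^4+\log n).\tag{1}$$
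The first condition provides enough data to learn both concepts, so that memory is the only obstacle.

## 3 Estimators with Bounded Memory

Without a memory limit, optimal localization rates are known for many models, for example univariate changes in mean [19] and in Kolmogorov–Smirnov distance [14]. The error is typically the inverse squared size of the change. The cumulative histograms of [12] allow any split to be evaluated quickly, but their size grows with the window. ADWIN [5] and the method of Moen [15] save space through geometric time grids. Chen, Wang and Samworth [8] give online confidence intervals for a high-dimensional mean change, with length comparable to the detection delay.

Closest to our work are Diakonikolas, Gouleakis, Kane and Rao [9]. In suitable parameter ranges they test uniformity with $S$ bits and $O(k\log k/(S\varepsilon^4))$ samples, and closeness with $O(k\sqrt{\log k}/(\sqrt S\varepsilon^2))$ samples. They also prove lower bounds for uniformity. See [6] for simpler testers and [4] for a survey. Space bounds for finding a decision tree split in a worst-case stream appear in [18]. None of these results gives the trade-off between memory and the error of an estimated drift time.

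Our estimator cuts the stream into *epochs*, and each epoch into *blocks*. It has three parts.

1. **Vote.** A low-memory test decides for each epoch whether it looks like $P$.
2. **Record.** A thinned list of the epoch's samples is stored with their arrival times. As in Page's CUSUM [16], we track the minimum of the cumulative vote. Only the two records next to it are retained.
3. **Interpret.** The end of the stream is used to learn $Q$ on the recorded bins. A second cumulative sum, over the recorded blocks, then locates the drift.

The votes adapt the collision, subsampling and hashing ideas of [1, 9]. Table 1 summarizes the outcome.

**Table 1.** Under (1), the minimax error is $\varepsilon^{-2}(1+(S_*/S)^\alpha)$ up to powers of $\Lambda$.

| Reference | Critical size $S_*$ | Exponent $\alpha$ | Vote uses | Recorded bins |
|---|---|---|---|---|
| built-in | $k^{1/2}/\varepsilon^2$ | $2$ | collisions in a random subset | any |
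| archived | $k^{2/3}/\varepsilon^{4/3}$ | $3/2$ | signed group counts | any |
| streamed | $k$ | $1$ | signed group counts | chosen before the drift |

## 4 Theoretical Analysis

**Detection.** The first question needs very little memory. This is a standard consequence of random hashing, and we record it for comparison.

**Proposition 1.** *If $n_0\ge Ck\Lambda/\varepsilon^2$ and $n\ge3n_0$, then $O(\Lambda)$ bits suffice to detect drift, with any of the three references.*

**Localization.** The next two theorems are our main result. In both, $S_*$ and $\alpha$ are taken from Table 1.

**Theorem 1.** *Assume (1). For each of the three references,*
$$\mathrm{err}(S)\le\frac C{\varepsilon^2}\Big(1+\Lambda^2\Big(\frac{S_*}S\Big)^{\alpha}\Big).$$

**Theorem 2.** *Assume $n_0\ge k/\varepsilon^2$, $n\ge3n_0$ and $S\ge\Lambda/\varepsilon^4$. For each of the three references,*
$$\mathrm{err}(S)\ge\frac c{\varepsilon^2}\Big(1+\Lambda^{-4}\Big(\frac{S_*}S\Big)^{\alpha}\Big).$$
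*This remains true if the output map is given $Q$.*

Theorem 2 has no upper limit on $n_0$ or $n$. More data on either side of the drift cannot make up for a small descriptor.

The first two laws have a common explanation. There is a period of length $w$ within which the estimator cannot notice the drift, so it must spread its $S$ bits over the whole period. Assigning one block to its concept afterwards takes about $\varepsilon^{-2}$ bits, which gives an error of about $w/(\varepsilon^2S)$. Here $w\approx k/(\varepsilon^4S)$ for a built-in reference and $w\approx k/(\varepsilon^2\sqrt S)$ for an archived one. The third law arises because a forgotten reference cannot be learned again.

The difficulty is that a descriptor may look the same for all drift times until it is decoded with the help of $P$ and $Q$. Surrogate streams (Appendix B.2) deal with this. In the archived case the estimator can also use the long time before the drift to memorize the bins that would hide it. We counter this by placing such bins on all frequency scales (Appendix B.4).

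**Corollary 1.** *Fix a sufficiently small drift magnitude, measured in the total variation, Hellinger or Jensen–Shannon metric. Let $n_0$ be at least a sufficiently large multiple of $k\log k$, and let $3n_0\le n\le k^{O(1)}$. Up to powers of $\log k$, the number of bits necessary and sufficient for error $O(1)$ is $k^{1/2}$ with a built-in, $k^{2/3}$ with an archived, and $k$ with a streamed reference.*

*Remark 1.* A bin can be replaced by a uniform point from the corresponding cell of a fixed partition of $[0,1]^d$. Theorem 2 therefore also holds for piecewise constant densities on $k$ cells. It then applies to every one-pass $S$-bit method, whether it uses trees, neighbors, projections or kernels.

## 5 Conclusion

Under (1), we determined up to logarithmic factors how precisely a descriptor of a given size can locate one abrupt drift on $k$ bins. The result supports two observations of [12]: "when" is more demanding than "whether", and at fixed drift magnitude the three metrics lead to the same exponents. It also shows that the choice of reference has a polynomial effect once memory is limited. The logarithmic factors, descriptors smaller than (1) allows, and gradual drift remain open.

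## References

[1] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints II: Communication constraints and shared randomness. *IEEE Trans. Inf. Theory*, 2020.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[3] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing that distributions are close. *FOCS*, 2000.

[4] T. Berg, O. Ordentlich, O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225.

[5] A. Bifet, R. Gavaldà. Learning from time-changing data with adaptive windowing. *SDM*, 2007.

[6] C. Canonne, J. Q. Yang. Simpler distribution testing with little memory. *SOSA*, 2024.

[7] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

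[8] Y. Chen, T. Wang, R. Samworth. Inference in high-dimensional online changepoint detection. arXiv:2111.01640.

[9] I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.

[10] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

[11] O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*, 2016.

[12] F. Hinder, V. Vaquet, B. Hammer. Suitability of different metric choices for concept drift detection. arXiv:2202.09486.

[13] J. Lu, A. Liu, F. Dong, F. Gu, J. Gama, G. Zhang. Learning under concept drift: A review. *IEEE Trans. Knowl. Data Eng.*, 2018.

[14] O. H. Madrid Padilla, Y. Yu, D. Wang, A. Rinaldo. Optimal nonparametric change point detection and localization. arXiv:1905.10019.

[15] P. A. J. Moen. A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.

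[16] E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.

[17] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

[18] H. Ta, H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394.

[19] N. Verzelen, M. Fromont, M. Lerasle, P. Reynaud-Bouret. Optimal change-point detection and localization. arXiv:2010.11470.

## Appendix A: Proofs of Theorem 1 and Proposition 1

**Lemma 1.** *Let $y:[k]\to\mathbb R^d$ and $\delta=\mathbb E_Qy-\mathbb E_Py$. Suppose that $0<\gamma\le\min(1,\|\delta\|^2)$, that $\|u-\mathbb E_Py\|^2\le\gamma/16$, and that*
$$\|\mathbb E_Pyy^\top\|_{\rm F}\le F,\qquad\|\mathbb E_Qyy^\top\|_{\rm F}\le F(1+\|\delta\|).$$
*Let $\bar y_1,\bar y_2$ be the means of $y$ over two independent batches of $q\ge CF/\gamma$ samples. Vote $+1$ if $T=\langle\bar y_1-u,\bar y_2-u\rangle>\gamma/4$, and $-1$ otherwise. Except with probability $10^{-4}$, the vote is $-1$ under $P$ and $+1$ under $Q$. The claim for $P$ needs no assumption on $Q$.*

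*Proof.* Put $b=\mathbb Ey-u$ and $\Sigma=\operatorname{Cov}y$, so that $\|\Sigma\|_{\rm F}\le\|\mathbb Eyy^\top\|_{\rm F}$. Then
$$\mathbb ET=\|b\|^2,\qquad\operatorname{Var}T\le2\|b\|^2\|\Sigma\|_{\rm F}/q+\|\Sigma\|_{\rm F}^2/q^2 .$$
Under $P$ we have $\|b\|^2\le\gamma/16$ and $\|\Sigma\|_{\rm F}/q\le\gamma/C$. Under $Q$ we have $\|b\|\ge\frac34\|\delta\|$ and $\|\Sigma\|_{\rm F}/q\le2\|\delta\|^2/C$. Chebyshev's inequality gives both claims. ∎

**Lemma 2.** *Let $W_1,W_2,\dots$ have partial sums $\Sigma_0=0,\Sigma_1,\dots$. Suppose the terms before $W_j$ are i.i.d. with negative mean, and those after it are i.i.d. with positive mean. Suppose in both cases that the variance is at most $10^{-3}$ times the squared mean. With probability at least $0.99$, on every interval of indices that contains $j-1$ and $j$, all minimizers of $\Sigma_\ell$ lie in $\{j-1,j\}$.*

*Proof.* Averages of i.i.d. variables form a reverse martingale. By Doob's inequality, all averages of $W_{j+1},\dots,W_\ell$ are positive except with probability $10^{-3}$. Likewise all averages of $W_{\ell+1},\dots,W_{j-1}$ are negative. Then $\Sigma_\ell>\Sigma_j$ for $\ell>j$, and $\Sigma_\ell>\Sigma_{j-1}$ for $\ell<j-1$. ∎

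*Proof of Theorem 1.* Call an event *likely* if its probability is at least $0.99$. We use fewer than twenty likely events.

Replace each sample by a uniform bin with probability $1/2$. After halving $\varepsilon$, we may thus assume $P(x),Q(x)\ge1/(2k)$ for all $x$. For a large constant $C_1$ and a small constant $c_0$, put
$$s=\lfloor c_0S/\Lambda\rfloor,\qquad n_1=\lceil C_1k\Lambda/\varepsilon^2\rceil,\qquad m=\min(s,n_1).$$
The constant in (1) is chosen last, so that $s\ge C_1\varepsilon^{-4}$. The *head* of the stream consists of its first two segments of length $n_1$. The *tail* consists of the last $n_1$ samples.

**Step 1: Votes with a built-in reference.** Goldreich [11] gives a randomized map $[k]\to[6k]$, depending on $P$, that sends $P$ to the uniform distribution. It sends every distribution at distance at least $\varepsilon$ from $P$ to one at distance at least $\varepsilon/3$ from uniform. Within this step we may therefore take $P$ to be uniform, at the cost of constants.

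Let $K$ be a uniformly random set of $\kappa=\min(k,\lceil s^2\varepsilon^4\rceil)$ bins. Put $y(x)=k\kappa^{-1/2}\mathbf e_x\mathbf 1[x\in K]$ and $u=\mathbb E_Py$. The numbers $(1-kQ(x))_+\in[0,1]$ have average at least $\varepsilon$. Since $\kappa=k$ or $\kappa\varepsilon$ is large, their average over $K$ is likely to be at least $\varepsilon/2$. In that case
$$\|\delta\|^2=\frac1\kappa\sum_{x\in K}(kQ(x)-1)^2\ge\varepsilon^2/4 .$$
Lemma 1 applies with $\gamma=\varepsilon^2/4$ and $F=k/\sqrt\kappa$. One vote thus takes
$$w_0=O\Big(\frac k{\varepsilon^2\sqrt\kappa}\Big)=O\Big(s+\frac k{\varepsilon^4s}\Big)\tag{2}$$
samples, of which only those in $K$ need to be stored. It is likely that $Q(K)\le100\kappa/k$, and then their expected number is $O(\sqrt\kappa/\varepsilon^2)=O(s)$. Capping the list at $Cs$ entries adds at most $10^{-4}$ to the error probability of a vote.

**Step 2: Votes with the other references.** Partition the bins into $g=\min(s,k)$ groups of size at most $2k/g$. Let $G(x)$ be the group of $x$, and let $p_a,q_a$ be the masses of group $a$ under $P,Q$. Let $v_a$ be $1/g$ plus the frequency of group $a$ in the first head segment. Then $\sum_av_a=2$, and by Chernoff's bound it is likely that $p_a\le2v_a$ for all $a$. With independent random signs $\sigma_\ell(x)$, put
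$$y(x)=v_{G(x)}^{-1/2}\,\mathbf e_{G(x)}\otimes(1,\sigma_1(x),\dots,\sigma_{60}(x)).$$
The contribution $Z$ of one sign function to $\|\delta\|^2$ satisfies
$$\mathbb EZ=\sum_x\frac{(Q(x)-P(x))^2}{v_{G(x)}}\ge\frac{4\varepsilon^2}{\sum_xv_{G(x)}}\ge\frac{\varepsilon^2g}k .$$
The fourth-moment bound for Rademacher sums gives $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/12$. With sixty sign functions, it is thus likely that $\|\delta\|^2\ge\gamma:=\varepsilon^2g/(2k)$.

The matrix $\mathbb E_Qyy^\top$ is block diagonal, with blocks of trace $61q_a/v_a$. The constant coordinate of $y$ gives $\sum_a(q_a-p_a)^2/v_a^2\le g\|\delta\|^2$. We can therefore take $F=122\sqrt g$.

Let $u$ be the mean of $y$ over the second head segment. Since $\mathbb E\|u-\mathbb E_Py\|^2\le122g/n_1$, it is likely to be accurate enough for Lemma 1. One vote uses $O(g)$ counters and takes
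$$w_0=O\Big(\frac k{\varepsilon^2\sqrt g}\Big)=O\Big(s+\frac k{\varepsilon^2\sqrt s}\Big)\tag{3}$$
samples. For $g=k$ the last estimate uses $s\ge\max(k,\varepsilon^{-4})$.

**Step 3: A separating function.** Store the first $m$ samples $x_1,\dots,x_m$. Let $\hat Q$ be the empirical distribution of the tail. For a streamed reference let $\hat P$ be that of the second head segment, and otherwise let $\hat P=P$. Both are defined on all bins, but will be evaluated on only $O(s)$ of them. By Chernoff's bound, it is likely that all their entries have relative error at most $\varepsilon/100$.

Put $H=\{x:\hat Q(x)<\hat P(x)\}$ and $\hat p=\frac1m\sum_\ell\mathbf 1_H(x_\ell)$. Note that $Q\le2P$ on $H$. Define
$$\psi=1,\qquad R=1+\frac{w_0}s\qquad\text{(built-in, archived)},$$
$$\psi(x)=\frac{\#\{\ell:x_\ell=x\}}{m\hat P(x)},\qquad R=1+\frac{w_0}s+\frac km\qquad\text{(streamed)}.$$
We claim that, on at most three further likely events,
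$$\mathbb E_P[\psi\mathbf 1_H]-\mathbb E_Q[\psi\mathbf 1_H]\ge\frac\varepsilon2,\qquad\big|\hat p-\mathbb E_P[\psi\mathbf 1_H]\big|\le\frac\varepsilon8,\tag{4}$$
$$\mathbb E_P\psi+\mathbb E_Q\psi=O(1),\qquad\mathbb E_P\psi^2=O(R).\tag{5}$$

Suppose $\psi=1$. Then (5) is trivial, and $P(H)-Q(H)\ge\varepsilon-\|\hat Q-Q\|_1$. The bound on $\hat p$ follows from Chebyshev's inequality, because $H$ is independent of the $x_\ell$ and $m\ge C_1\varepsilon^{-2}$.

In the streamed case, the relative error bounds give the second part of (4). They also give
$$\mathbf 1_H\,(P-Q)/\hat P\ge(1-Q/P)_+-\varepsilon/10 .$$
The variables $(1-Q(x_\ell)/P(x_\ell))_+\in[0,1]$ have mean at least $\varepsilon$, so their average is likely to be at least $3\varepsilon/4$. This proves (4). With $P$ in place of $\hat P$, the quantities $\mathbb E_P\psi$, $\mathbb E_Q\psi$ and $\mathbb E_P\psi^2$ have expectations $1$, $1$ and at most $1+k/m$ over the $x_\ell$. Markov's inequality proves (5).

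**Step 4: The estimator.** Blocks have length $r=\lceil CR/\varepsilon^2\rceil$. An epoch consists of $\lceil w_0/r\rceil$ blocks and casts one vote. Place as many consecutive epochs as fit between head and tail. An epoch has length $O(k/\varepsilon^2)$, so by (1) one of them, say the $j$-th, contains sample $\tau+1$.

Record each sample $x$, with its position in the epoch, with probability $\psi(x)/\max(\psi(x),R)$. By (5), an epoch's record has expected length $O((w_0+r)/R)=O(s)$. Cap it at $Cs$ entries. It is likely that none of the epochs $j-1,j,j+1$ reaches the cap.

Retain the records of epochs $\ell$ and $\ell+1$, where they exist, for the first minimizer $\ell\ge0$ of the cumulative vote so far. By Lemma 2, it is likely that epoch $j$ is among the two finally retained. During the tail, count the retained bins and the $x_\ell$. In the streamed case only bins among the $x_\ell$ are ever recorded, and they are also counted in the second head segment. In every case the output map can therefore evaluate $\hat p$, and $\mathbf 1_H$ on all recorded bins.

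For a sample $x$, put $\xi=\mathbf 1_H(x)\max(\psi(x),R)$ if it is selected for recording, and $\xi=0$ otherwise. Under both concepts, $\mathbb E\xi=\mathbb E[\psi\mathbf 1_H]$ and $\mathbb E\xi^2=O(R)$. Give each block the score
$$W=\hat p-\frac\varepsilon4-\frac1r\sum_{\text{block}}\xi .$$
Condition on head and tail. By (4), the scores have mean at most $-\varepsilon/8$ before the drift and at least $\varepsilon/8$ after it. Their variance is $O(R/r)$. So Lemma 2 applies to the sequence of all blocks, whether retained or not.

Output the block boundary that minimizes the cumulative score within the retained epochs. On the likely events above, it is within $r$ of $\tau$.

The descriptor has $O(s\Lambda+\log n)$ bits, which is at most $S$ for small $c_0$. By (2), (3) and $s\ge\varepsilon^{-4}$, the value of $R$ in the three cases is
$$O\big(1+k/(\varepsilon^4s^2)\big),\qquad O\big(1+k/(\varepsilon^2s^{3/2})\big),\qquad O(1+k/s).$$
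This proves the theorem. ∎

*Proof of Proposition 1.* Use Step 2 with $g=1$, and cast a single vote on the last $O(k/\varepsilon^2)$ samples. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Fix an $S$-bit estimator with error $\Delta$, and put
$$r=2\Delta+1,\qquad h=\lfloor k/2\rfloor,\qquad\beta=8\varepsilon\le1/2 .$$
As in [17], we use $2h$ bins in pairs. A sample consists of an *index* $i\in[h]$ and a *label* $b\in\{\pm1\}$. All upper bounds on distances are proved for a fixed random string $\omega$ and then averaged over it.

We write $\mathcal L$ for the law of a random variable, and use three standard facts besides Pinsker's inequality.

- A descriptor $D$ has entropy at most $S$. Hence $\sum_iI(Z_i;D)\le S$ for independent $Z_i$.
- A binomial or Poisson variable of mean at most one exceeds $\Lambda$ with probability at most $1/\Lambda!\le(\varepsilon/k)^{10}$.
- Apply the same randomized update to a pair $(\tilde D,\tilde X)$ and to a pair $(D,X)$ with independent components. The results satisfy
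$$\mathrm{KL}(\tilde D'\|D')\le\mathrm{KL}(\tilde D\|D)+\mathbb E\,\mathrm{KL}\big(\mathcal L(\tilde X\mid\tilde D)\,\|\,\mathcal L(X)\big).\tag{6}$$

We also need a contraction bound of the type used in local privacy [10].

**Lemma 3.** *Let $U-A-B$ be a Markov chain on finite sets. Suppose that $|\mathbb P[B=y\mid A=a]-q(y)|\le\delta q(y)$ for some distribution $q$ and all $a,y$. Then $I(U;B)\le4\delta^2I(U;A)$.*

*Proof.* For $\delta\ge1/2$ this is data processing. Otherwise $\mathbb P[B=y]\ge q(y)/2$. With $d_u=\mathrm{TV}(\mathcal L(A\mid U=u),\mathcal L(A))$, we have $|\mathbb P[B=y\mid U=u]-\mathbb P[B=y]|\le2\delta q(y)d_u$. Bounding KL by $\chi^2$ gives $I(U;B)\le8\delta^2\,\mathbb Ed_U^2\le4\delta^2I(U;A)$. ∎

### B.1 The term $\varepsilon^{-2}$ and the streamed reference

Both bounds of this subsection are trivial if $r>n_0$. Otherwise the estimator distinguishes $\tau=n_0+r$ from $\tau=n_0$. The two laws of $(D_n,\omega)$ then have total variation, and hence divergence, at least $1/2$.

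Take $P=(\frac12,\frac12)$ and $Q=(\frac12+\varepsilon,\frac12-\varepsilon)$. Since $\mathrm{KL}(Q\|P)\le4\varepsilon^2$, we get $r\ge1/(8\varepsilon^2)$ for every reference. In particular $\Delta\ge r/3$, so from now on it suffices to bound $r$.

For a streamed reference we use the argument of [9]. Let $Q$ be uniform, and let $P(i,b)=(1+\beta z_ib)/(2h)$ with independent fair signs $z_i$. We compare the laws of the descriptors averaged over $z$. At each of the $r$ times at which the two streams differ, the increment in (6) is at most
$$\frac{\beta^2}h\sum_i\mathbb E\big(\mathbb E[z_i\mid\tilde D]\big)^2\le\frac{2\beta^2}h\sum_iI(z_i;\tilde D)\le\frac{2\beta^2S}h .$$
Later samples and the output map do not depend on $z$. Hence $r\ge ck/(\varepsilon^2S)$.

### B.2 Surrogate streams

The two remaining bounds use *experiments* of the following form. A finite-valued random vector $\theta=(\theta_1,\dots,\theta_h)$ determines $P$ and $Q$. Both have the same index marginal, and under $P$ the label is an independent fair sign. The update maps do not depend on $\theta$.

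Let $D$ be the descriptor after $n_0$ samples from $P$. Draw a length $N$, independent of the samples given $\theta$, and then samples $(i_t,b_t)_{t\le N}$ from $Q$. Let $N_i$ be the number of them with index $i$, and let $b^{(i)}$ be their labels. Put $\Omega=(D,N,i_1,\dots,i_N)$. We require, for a fixed integer $w$, that with probability at least $0.99$
$$\mathrm{TV}(P,Q)\ge\varepsilon,\qquad w\le N\le k,\qquad\max_iN_i\le\Lambda.\tag{7}$$

Let $L=\lfloor w/r\rfloor$. For $0\le j\le L$, replace the first $jr$ labels by fresh fair signs and run the estimator from $D$ on the $N$ samples. Call the resulting descriptor $V_j$, and set it to a constant if $N\notin[w,k]$. This corresponds to a drift at $\tau_j=n_0+jr$.

**Definition 3.** A *surrogate* keeps the law of $(\Omega,\theta)$. Given these, it draws the vectors $b^{(i)}$ independently, with probability densities $f_i(\cdot\mid\Omega,\theta_{\le i})$ relative to the uniform distribution, such that:

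1. $\mathbb E[f_i(b\mid\Omega,\theta_{\le i})\mid\Omega,\theta_{<i}]=1$ for every $b$;
2. $|f_i-1|\le4\beta\Lambda$ whenever $N_i\le\Lambda$ and $\beta\Lambda\le1/8$.

It is *faithful* if, for every $j$, the laws of $(\theta,N,V_j)$ under the experiment and under the surrogate are within total variation $1/20$.

**Lemma 4.** *If a faithful surrogate exists for every $\omega$, then $r\ge cw/(\beta^2\Lambda^2S)$.*

*Proof.* Put $\eta=64\beta^2\Lambda^2$. Since $\eta S\ge1$, we may assume $L\ge1$. Work under the surrogate, and fix an $\Omega$ that satisfies the last two conditions in (7). The joint density of $\theta$ and the labels is
$$\prod_i\mathbb P[\theta_i\mid\theta_{<i}]\;f_i(b^{(i)}\mid\theta_{\le i}).\tag{8}$$
By property 1, the $i$-th factor sums to one over $\theta_i$. So the labels are independent fair signs, and the factors are the successive conditional laws of the $\theta_i$ given the labels.

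Let $B_j$ be the labels at positions $(j-1)r+1,\dots,jr$, and let $Y_j$ be all later labels. Given $Y_j$, the descriptors $V_{j-1}$ and $V_j$ have the same law, and $V_j$ is independent of $\theta$. Hence
$$\mathrm{KL}\big((\theta,V_{j-1})\,\|\,(\theta,V_j)\big)\le I(\theta;V_{j-1}\mid Y_j).$$

Abbreviate $B=B_j$, $Y=Y_j$ and $V=V_{j-1}$, and let $B^{(i)}$ be the part of $B$ with index $i$. Averaging (8) over the first $(j-1)r$ labels preserves its form and both properties. Given $(Y,\theta_{<i})$, we thus have a Markov chain $V-B^{(i)}-\theta_i$. Lemma 3, or data processing if $\eta\ge1$, yields
$$I(\theta_i;V\mid Y,\theta_{<i})\le\eta\,I(B^{(i)};V\mid Y,\theta_{<i})\le\eta\,I(B^{(i)};V\mid Y,B^{(<i)}).$$
The second step holds because the labels are independent and $\theta_{<i}$ is generated from $(Y,B^{(<i)})$ with independent noise. Summing over $i$ gives $I(\theta;V\mid Y)\le\eta I(B;V\mid Y)$.

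The triple $(B_j,Y_j,V_{j-1})$ has the same law as $(B_j,Y_j,V_0)$. As in direct-sum arguments [2], the chain rule gives $\sum_jI(B_j;V_0\mid Y_j)\le S$. By Pinsker's inequality and faithfulness, the true experiment therefore satisfies
$$\frac1L\sum_{j=1}^L\mathrm{TV}\big((\theta,N,V_{j-1}),(\theta,N,V_j)\big)\le0.11+\sqrt{\frac{\eta S}{2L}}.\tag{9}$$

On the event (7), the output $\hat\tau$ can be simulated from $(\theta,N,V_j)$ without knowing $j$: feed in the remaining samples from $Q$, and hand $P,Q$ to the output map. The event $\hat\tau\ge\tau_j-\Delta$ has probability at least $0.74$ when we start from $V_j$, and at most $0.26$ when we start from $V_{j-1}$. So each distance in (9) is at least $0.48$ on average over $\omega$. It follows that $L\le4\eta S$, and hence $w/r\le5\eta S$. ∎

In both applications we may assume that $w$ exceeds a large constant. Otherwise the bound to be proved follows from B.1.

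### B.3 The built-in reference

Let $P$ be uniform. Let $\theta_i=z_i$ be independent fair signs, and let $Q(i,b)=(1+\beta z_ib/2)/(2h)$. For a small constant $c_1$, take
$$N=w=\big\lfloor c_1h/(\beta^4\Lambda^2S)\big\rfloor\le h/2 .$$
Then (7) holds with the required probability.

**The surrogate.** Put $\ell_0=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$. For each index $i$, draw preliminary labels $z_iy_1,\dots,z_iy_{N_i}$ in order of arrival, where $y$ has density
$$1+\beta\sum_{\ell\le\min(N_i,\ell_0)}y_\ell .\tag{10}$$
Let $\beta_t=\beta\,\mathbb P[\mathrm{Poi}((t-1)/h)<\ell_0]$, which is at least $\beta/2$. Keep the label at position $t$ with probability $\beta/(2\beta_t)$, and otherwise replace it by a fair sign. Then $f_i=1+z_i\sum_{t:i_t=i}c_tb_t$, with coefficients $c_t\in[0,\beta]$ determined by $\Omega$. Both properties of Definition 3 hold.

**Faithfulness.** Fix $z$. The densities (10) are consistent as $N_i$ grows, so the surrogate can be generated sample by sample with independent uniform indices. Let $H_i$ be the sequence of $y$-values of index $i$ before position $t$. The next such value has conditional mean
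$$m(H_i)=\frac{\beta}{1+\beta\sum H_i}\quad\text{if }|H_i|<\ell_0,\qquad m(H_i)=0\quad\text{otherwise}.$$
In both cases $|m(H_i)-\beta|\le\min(\beta,4\beta^2|H_i|)$.

Let $\nu_t$ be the law of a sequence with length $\mathrm{Poi}((t-1)/h)$ and density (10). Then $\mathbb E_{\nu_t}m=\beta_t$. Every law $\rho$ on sequences therefore satisfies
$$|\mathbb E_\rho m-\beta_t|\le8\beta^2\Lambda\,\mathrm{TV}(\rho,\nu_t)+\rho(|H|>\Lambda)+\nu_t(|H|>\Lambda).\tag{11}$$

The vector $(H_i)_i$ has law $\nu_t^{\otimes h}$ conditioned on total length $t-1$. This event has probability at least $1/(e\sqrt t)$. Divergence from a product measure is superadditive, so the current descriptor $\tilde D$ satisfies
$$\sum_i\mathbb E\,\mathrm{KL}\big(\mathcal L(H_i\mid\tilde D)\,\|\,\nu_t\big)\le S+\log(e\sqrt t)\le2S.\tag{12}$$

Given $\tilde D$ and $i_t=i$, the surrogate label has mean $z_i\frac\beta{2\beta_t}\mathbb E[m(H_i)\mid\tilde D]$. Under $Q$ its mean is $z_i\beta/2$. By (11), (12) and Pinsker's inequality, the increment in (6) is at most
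$$\frac2h\sum_i\mathbb E\big(\mathbb E[m(H_i)\mid\tilde D]-\beta_t\big)^2\le\frac{C\beta^4\Lambda^2S}h+12(\varepsilon/k)^{10}.$$
This holds for every $j$, since overwriting a label can be regarded as part of a randomized update. Summing over the $w$ positions shows that the surrogate is faithful for small $c_1$. Lemma 4 gives
$$r\ge\frac{ck}{\varepsilon^6\Lambda^4S^2}.$$

### B.4 The archived reference

Hiding a difference on light bins behind heavy bins is classical [3, 7]. Here the descriptor $D$ can contain $S$ bits about which bins are heavy, so we use many levels of heaviness.

**The experiment.** Let $\lambda=2^{-J}$ be the largest power of $1/2$ not exceeding $c_2/(\beta^2\Lambda^2\sqrt S)$, where $c_2$ is a small constant. Then $\lambda\le1/4$. Put $w=\lfloor h\lambda/2\rfloor$. As $w$ is large, $J\le\Lambda$.

Draw intensities $\mu_i\in\{1,\frac12,\dots,\lambda\}$ independently from the law $\nu$ given by
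$$\nu(\mu)=\frac\lambda{2J\mu}\qquad(\mu>\lambda).$$
The remaining probability, which is at least $1/2$, goes to the *light* value $\lambda$. Thus $\nu(\mu)\ge\lambda/(2J\mu)$ at every level.

Let $\theta_i=(\mu_i,z_i)$ with independent fair signs $z_i$. Under both $P$ and $Q$, index $i$ has probability proportional to $\mu_i$. Under $Q$, its label has mean $\beta z_i$ if it is light, and mean zero otherwise. Let $N\sim\mathrm{Poi}(\sum_i\mu_i)$. Given $\theta$, the $N_i$ are then independent $\mathrm{Poi}(\mu_i)$ variables, and the indices arrive in uniformly random order.

We have $\lambda\le\mathbb E\mu_i\le3\lambda/2$ and $\operatorname{Var}\mu_i\le3\lambda/2$. By Chebyshev's inequality, with probability at least $0.995$ the light indices carry at least a quarter of the mass and $w\le N\le2h\lambda$. Together with the tail bound for the $N_i$, this gives (7).

**The surrogate.** Let $p_i$ be the true density of $b^{(i)}$ given $(\Omega,\theta)$. It equals $\prod_\ell(1+\beta z_ib_\ell)$ for light indices, and $1$ otherwise. Put
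$$\pi_i=\mathbb P[\mu_i=\lambda\mid\Omega,\theta_{<i}],\qquad G_i(b)=\sum_{\substack{A\subseteq[N_i]\\|A|\ge2\text{ even}}}\beta^{|A|}\prod_{\ell\in A}b_\ell,\qquad\delta_i=\pi_i\beta^24^{N_i}\mathbf 1[N_i\ge2].$$
Then $\mathbb E[p_i\mid\Omega,\theta_{<i}]=1+\pi_iG_i$. Also $|\pi_iG_i|\le\delta_ip_i$, because $|G_i|\le\beta^22^{N_i}$ and $p_i\ge2^{-N_i}$. Define
$$f_i=p_i-\pi_iG_i\quad\text{if }\delta_i\le\tfrac12,\qquad f_i=1\quad\text{otherwise}.$$
These are probability densities with property 1. Property 2 follows because $|p_i-1|$ and $|G_i|$ are both at most $(1+\beta)^{N_i}-1$. Since $G_i$ has no terms of degree one, each single label has its true marginal whenever $\delta_i\le1/2$.

**Step 1: What the descriptor knows about $P$.** Let $U_i=(D,\mu_{<i},N_{>i})$ and $\rho_i=\mathcal L(\mu_i\mid U_i)$. We claim that
$$\sum_i\mathbb E\,\mathrm{KL}(\rho_i\|\nu)=\sum_iI(\mu_i;U_i)\le eS.\tag{13}$$
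Since $U_i-\mu_i-N_i$ is a Markov chain,
$$I(\mu_i;U_i)=I(N_i;U_i)+I(\mu_i;U_i\mid N_i).$$
Every intensity gives $N_i=0$ probability at least $1/e$. So $N_i$ can be generated by a procedure that ignores $\mu_i$ with probability $1/e$, and the first term is at most $(1-1/e)I(\mu_i;U_i)$. The second term equals $I(\mu_i;D\mid\mu_{<i},N_1,\dots,N_h)$. By the chain rule these terms sum to at most $S$, which proves (13).

**Step 2: Exceptional indices.** Let $u_i$ be the largest level with $\rho_i(u_i)\ge\nu(u_i)/2$. Call $i$ *regular* if $u_i=1$, and *exceptional* otherwise. Write $\varphi_\ell(\mu)=e^{-\mu}\mu^\ell/\ell!$. On the event $N_i=\ell\ge2$, Bayes' formula gives
$$\pi_i=\frac{\rho_i(\lambda)\varphi_\ell(\lambda)}{\sum_\mu\rho_i(\mu)\varphi_\ell(\mu)}\le4eJ\Big(\frac\lambda{u_i}\Big)^{\ell-1}.\tag{14}$$
In particular, regular indices satisfy
$$\delta_i\le\delta:=64eJ\beta^2\lambda\le\tfrac12 .$$

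For an exceptional index, the level $2u_i$ has lost at least half of its prior probability. Hence
$$\mathrm{KL}(\rho_i\|\nu)\ge\sum_\mu\big(\sqrt{\rho_i(\mu)}-\sqrt{\nu(\mu)}\big)^2\ge\frac\lambda{48Ju_i}.$$
The denominator in (14) is $\mathbb P[N_i=\ell\mid U_i]$. Use the equality in (14) for one factor of $\pi_i^2$, and the inequality for the other. For exceptional $i$ this gives
$$\mathbb E[\delta_i^2\mid U_i]\le4eJ\beta^4\frac\lambda{u_i}\sum_{\ell\ge2}\frac{(16\lambda)^\ell}{\ell!}\le\frac{CJ\beta^4\lambda^3}{u_i}\le CJ^2\beta^4\lambda^2\,\mathrm{KL}(\rho_i\|\nu).$$
By (13), the sum $Z$ of $\delta_i^2$ over the exceptional indices satisfies $\mathbb EZ\le CJ^2\beta^4\lambda^2S\le Cc_2^2$.

Consider the *intermediate* law that uses $f_i$ for regular indices and $p_i$ for exceptional ones. Given $(\Omega,\theta)$, it is within total variation $2\sqrt Z$ of the surrogate. This is trivial if some $\delta_i$ exceeds $1/2$. Otherwise it follows from $\mathrm{KL}(f_i\|p_i)\le\delta_i^2$. The two laws are thus within $Cc_2$ overall.

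**Step 3: Regular indices.** It remains to compare the intermediate law with the true one. Fix $D$, $\theta$ and counts $N_i\le\Lambda$ with $w\le N\le k$. These determine all label densities, while the order of arrival remains uniform.

Let $K_t$ be the divergence between the intermediate and the true descriptor after $t$ samples, conditional on $i_{\le t}$ and averaged over it. Under both laws, $i_t$ is independent of the preceding descriptor given $i_{<t}$. Single labels have their true marginals, so (6) gives
$$K_t\le K_{t-1}+I(b_t;\tilde D\mid i_{\le t}),$$
where $\tilde D$ is the intermediate descriptor before position $t$.

Fix $i_{<t}$, and let $H_i$ be the labels of index $i$ drawn so far. The $H_i$ are independent, so $\sum_iI(H_i;\tilde D)\le S$. If $i_t=i$, then $\tilde D-H_i-b_t$ is a Markov chain. The conditional probabilities of $b_t$ given $H_i$ differ from the true ones by a factor between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$, which lies within $4\delta$ of one. Lemma 3 thus bounds the information by $64\delta^2I(H_i;\tilde D)$.

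Finally, $\mathbb P[i_t=i\mid i_{<t}]\le\Lambda/(N-t+1)$ for every $i$. Consequently,
$$K_N\le64\delta^2S\sum_{t=1}^N\frac\Lambda{N-t+1}\le C\beta^4\lambda^2\Lambda^4S\le Cc_2^2 .$$
As before, this holds for every $j$.

Steps 2 and 3 bound the distance in Definition 3 by $0.01+Cc_2$. The surrogate is therefore faithful for small $c_2$, and Lemma 4 gives
$$r\ge\frac{ck}{\varepsilon^4\Lambda^4S^{3/2}}.$$
Together with B.1 and B.3, this proves Theorem 2. ∎

### B.5 Proof of Corollary 1

For total variation, the claim follows from Theorems 1 and 2 and the monotonicity of $\mathrm{err}$, since the condition on $S$ in (1) only asks for a multiple of $\log k$ bits.

The Hellinger metric, given by $d_H^2=1-\sum_x\sqrt{P(x)Q(x)}$, satisfies $d_H^2\le\mathrm{TV}\le\sqrt2\,d_H$. The Jensen–Shannon metric agrees with $d_H$ up to universal factors. So for either metric, the class of pairs at distance at least a small constant lies between two total variation classes with constant $\varepsilon\le1/16$. Apply Theorem 1 to the larger class and Theorem 2 to the smaller one. ∎
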